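\documentclass[10pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{One Energy for High-Resolution ODEs:\\ A Short Proof of the Unified Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maskan, Zygalakis, Eftekhari and Yurtsever introduced a high-resolution ordinary differential equation (HR-ODE) that models several momentum methods, and gave two convergence rates for it on strongly convex functions. We derive both rates from one dissipation inequality for the classical energy. The first is immediate. The second takes one subtraction and the triangle inequality, applied at the instant when the weighted energy is largest. The proof needs no Lipschitz gradient and no upper bound on the Hessian damping, and it gives the sharp constant $3$. It covers the borderline parameters of the triple momentum method, where the original argument yields no rate for function values, and the exact triple momentum HR-ODE, whose rate was left open. For the discretized model, we reduce the energy decrease to one application of Jensen's inequality.
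\end{abstract}

\section{Introduction}

We study the problem
\begin{align}
\min_{x\in\mathbb R^d} f(x),
\end{align}
where $f$ lies in the class $\mathcal F_\mu$ of differentiable $\mu$-strongly convex functions, with $\mu>0$. The minimizer is written $x^*$, and $\mathcal F_{\mu,L}$ is the subclass of functions whose gradient is $L$-Lipschitz.

Momentum methods for this problem include the heavy-ball method \citep{polyak}, Nesterov's accelerated gradient (NAG) method \citep{nesterov} and the triple momentum (TM) method \citep{tm}. Differential equations are a standard tool for analyzing them \citep{su,wilson}. The HR-ODEs of \citet{shi} keep terms of order $\sqrt s$ in the step-size $s$, and thereby separate methods that have the same limit as $s\to0$. \citet{maskan} obtained many such models from one forced Euler--Lagrange equation,
\begin{align}\label{hr}
\ddot X_t+(\dot\gamma_t+\dot\beta_t)\dot X_t+\sqrt s\,\nabla^2f(X_t)\dot X_t+\Big(\frac{e^\alpha}{C}+\sqrt s\,\dot\beta_t\Big)\nabla f(X_t)=0. \tag{HR-ODE}
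\end{align}
Here $\alpha\in\mathbb R$, $C>0$, $s\ge0$, the function $\beta_t$ is continuously differentiable, and $\dot\gamma_t=e^\alpha$. Their main convergence theorem \citep[Theorem~1]{maskan} states that, for $f\in\mathcal F_{\mu,L}$,
\begin{align}
0\le\dot\beta_t\le e^\alpha\le \mu/C
&\quad\Longrightarrow\quad f(X_t)-f(x^*)=\mathcal O(e^{-\beta_t}), \tag{A}\label{A}\\
e^\alpha\le2\dot\beta_t\le 2\mu/C,\quad C\sqrt s\le2
&\quad\Longrightarrow\quad f(X_t)-f(x^*)=\mathcal O(e^{-\gamma_t}), \tag{B}\label{B}
\end{align}
where $\dot\beta_t$ is taken to be constant in \eqref{B}. Each statement is treated there by expanding the derivative of its own Lyapunov function.

Rates of type \eqref{A} come from a classical positive definite energy \citep{wilson,siegel,chenluo}. The known approach to rates of type \eqref{B} subtracts a multiple of $\|X_t-x^*\|^2$ from that energy. \citet{adr} did this for the heavy-ball flow; see also \citet[Theorem~3.1]{pt}. In discrete time, the same idea is the shifted objective of \citet{zhou}. \citet{wp} treated Hessian damping. The work closest to ours is \citet[Section~3.1]{chenxu}, which has the simplest proof we know that the shifted energy decays, for constant coefficients.

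Decay of the shifted energy does not by itself prove \eqref{B}. At the borderline $e^\alpha=2\dot\beta_t=2\mu/C$, which is the case needed for TM, the subtraction uses up all the strong convexity, and what remains no longer bounds $f(X_t)-f(x^*)$. In this case the argument of \citet{maskan} gives a rate for an auxiliary variable, but none for the function values. \citet{adr} do reach the borderline, without the Hessian term. \citet[Theorem~4]{wp} keep a margin from it, and their constant tends to infinity as the Hessian damping vanishes.

Our contribution is a short proof of \eqref{A} and \eqref{B} together, including the borderline (Section~\ref{sec:main}). We bound the classical energy itself in both cases. The new observation is that the exponentially weighted energy can increase only while the subtracted term is at most two thirds of it. This can be read off from the inequality that proves \eqref{A}, so no separate convergence argument for $X_t$ is needed. Section~\ref{sec:impl} deduces Theorem~4 of \citet{maskan}, answers their question about the exact TM equation, and gives a short proof of their discrete-time Theorem~5.

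\section{Energy Dissipation and High-Resolution ODEs}\label{sec:main}

\subsection{HR-ODEs in First-Order Form}

We read $\nabla^2f(X_t)\dot X_t$ as $\frac{d}{dt}\nabla f(X_t)$, and require only that $X_t$ and $\dot X_t+\sqrt s\,\nabla f(X_t)$ be differentiable for $t\ge0$. Classical solutions meet this requirement. Following \citet{maskan}, put
\begin{align}\label{dict}
m=\sqrt s,\qquad n=e^\alpha,\qquad p=\frac1C,\qquad q_t=\dot\beta_t,\qquad
V_t=X_t+\frac1n\big(\dot X_t+m\nabla f(X_t)\big).
\end{align}
Then \eqref{hr} says that $n\dot V_t=-np\nabla f(X_t)-q_t\big(\dot X_t+m\nabla f(X_t)\big)$, so
\begin{align}\label{ode}
\left\{
\begin{aligned}
\dot X_t&=-m\nabla f(X_t)-n(X_t-V_t),\\
\dot V_t&=-p\nabla f(X_t)-q_t(V_t-X_t).
\end{aligned}
\right.\tag{GM2-ODE}
\end{align}
Removing the Hessian by such a substitution goes back to \citet{alvarez}. The classical energy of this system is
\begin{align}\label{energy}
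\varepsilon(t)=f(X_t)-f(x^*)+\frac n{2p}\|V_t-x^*\|^2 .
\end{align}

\subsection{Convergence for Strongly Convex Functions}

The following theorem contains \eqref{A} and \eqref{B}, under weaker hypotheses and with explicit constants.

\begin{theorem}\label{main}
Let $f\in\mathcal F_\mu$, $m\ge0$ and $n,p>0$, and let $q_t$ be continuous with $0\le q_t\le p\mu$. Every solution of \eqref{ode} has the following properties.\\
(a) If $q_t\le n$ for all $t$, then
\[
\varepsilon(t)\le e^{-\int_0^tq_\tau\,d\tau}\,\varepsilon(0).
\]
(b) If a constant $c$ satisfies $0<c\le\min\{q_t,n/2\}$ for all $t$, then
\[
\varepsilon(t)\le3e^{-2ct}\,\varepsilon(0).
\]
In particular, under the substitution \eqref{dict}, part (a) gives \eqref{A}, and part (b) with $c=n/2$ gives \eqref{B}.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{main}]
By translation, assume that $x^*=0$ and $f(x^*)=0$. Replacing $(f,\mu,m,p)$ by $(pf,p\mu,m/p,1)$ preserves the system and multiplies $\varepsilon$ by $p$, so assume also that $p=1$. We drop the subscript $t$ and write $f$ and $g$ for $f(X_t)$ and $\nabla f(X_t)$. Strong convexity gives
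\begin{align}\label{sc}
f\ge\tfrac\mu2\|X\|^2,\qquad
\langle g,X\rangle\ge f+\tfrac\mu2\|X\|^2,\qquad
\|g\|^2\ge\mu\langle g,X\rangle\ge0,
\end{align}
where the third holds because the first two imply $\|g\|\ge\mu\|X\|$. Since $q\le\mu$,
\begin{align}
\dot\varepsilon&=-m\|g\|^2-n\langle g,X\rangle-nq\langle V,V-X\rangle\nonumber\\
&\le-m\|g\|^2-nf-\tfrac{nq}2\big(\|V\|^2+\|V-X\|^2\big).\label{diss}
\end{align}

(a) If $q\le n$, then \eqref{diss} gives $\dot\varepsilon\le-q\varepsilon$, and the claim follows.

(b) Let $\delta=\frac c2\|X\|^2$, so that $\delta\le f$. The first line of \eqref{ode} gives
\begin{align}\label{dist}
\dot\delta=-mc\langle g,X\rangle-n\delta+\tfrac{nc}2\big(\|V\|^2-\|V-X\|^2\big).
\end{align}
Subtract this from \eqref{diss}, using $c\le q\le\mu$ and \eqref{sc}:
\begin{align}\label{sub}
\dot\varepsilon-\dot\delta\le-n(f-\delta)-(q+c)\,\tfrac n2\|V\|^2 .
\end{align}
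The right side is at most $-2c(\varepsilon-\delta)$, so $e^{2ct}(\varepsilon-\delta)$ is nonincreasing.

Now fix $t$, and let $T$ maximize $e^{2c\tau}\varepsilon(\tau)$ over $\tau\in[0,t]$. If $T=0$, we are done. Otherwise $\dot\varepsilon\ge-2c\varepsilon$ at time $T$. Comparing this with \eqref{diss}, we have at that time
\[
-2cf-nc\|V\|^2\;\le\;\dot\varepsilon\;\le\;-2cf-\tfrac{nc}2\big(\|V\|^2+\|V-X\|^2\big).
\]
Hence $\|V-X\|\le\|V\|$, so $\|X\|\le2\|V\|$ and $\delta\le n\|V\|^2$. Together with $\delta\le f$, this gives $\varepsilon(T)\ge\frac32\delta(T)$. Therefore
\[
e^{2ct}\varepsilon(t)\le e^{2cT}\varepsilon(T)\le3e^{2cT}\big(\varepsilon(T)-\delta(T)\big)\le3\big(\varepsilon(0)-\delta(0)\big)\le3\varepsilon(0).
\]

Statements \eqref{A} and \eqref{B} follow because $f\le\varepsilon$, $\int_0^tq_\tau\,d\tau=\beta_t-\beta_0$ and $nt=\gamma_t-\gamma_0$.
\end{proof}

\begin{remark}\label{sharp}
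The constant $3$ cannot be lowered. Take $f(x)=x^2/2$ on $\mathbb R$, with $m=0$, $n=2$ and $p=q=c=\mu=1$. Then $V_t=e^{-t}$ and $X_t=2(e^{-t}-e^{-2t})$ solve \eqref{ode}, and
\[
e^{2t}\varepsilon(t)/\varepsilon(0)=1+2(1-e^{-t})^2\longrightarrow3 .
\]
In this example $\varepsilon-\delta=V_t^2$ does not involve $X_t$, which shows why the proof cannot stop at \eqref{sub}.
\end{remark}

\begin{remark}
Inequality \eqref{diss} is the classical energy estimate; compare \citet[Lemma~2.1]{chenxu}. The difference $\varepsilon-\delta$ is the known shifted energy, and for constant coefficients its decay is in \citet[Section~3.1]{chenxu}. Up to \eqref{sub}, our argument is a compressed form of theirs, in which a subtraction replaces the shifted objective and its Bregman divergences.

The shortest complete proof of \eqref{B} that we can assemble from earlier work then has three more stages. One extracts a rate for $V_t$, derives and integrates a differential inequality for $\|X_t-x^*\|$ forced by $V_t$, and combines the estimates to bound $f(X_t)$. The triangle inequality at time $T$ replaces all three. Examining a running maximum is a standard device for differential inequalities, but we have not found this use of it, or the sharp bound in (b), in earlier work.
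\end{remark}

\section{Implications for the GM2 Model}\label{sec:impl}

Throughout this section, $q_t=q$ is constant.

\subsection{Continuous-Time Analysis}

Theorem~4 of \citet{maskan} restates their main theorem in terms of particular Lyapunov functions. The next corollary recovers it without the hypothesis $m\le2p$. Part (a) of their statement is the case $n=q$.

\begin{corollary}\label{lyap}
Let $f\in\mathcal F_\mu$, $m\ge0$, $p>0$ and $0<n\le2q\le2p\mu$. Along \eqref{ode}, the function
\[
\tilde\varepsilon(t)=f(X_t)-f(x^*)-\tfrac{n-q}{2p}\|X_t-x^*\|^2+\tfrac n{2p}\|V_t-x^*\|^2
\]
satisfies $\tilde\varepsilon(t)\le e^{-nt}\tilde\varepsilon(0)$, and $(x^*,x^*)$ is globally asymptotically stable.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{lyap}]
Normalize as before. The derivation of \eqref{sub} is valid for every real $c\le q$. For $c=n-q$ it reads $\frac d{dt}\tilde\varepsilon\le-n\tilde\varepsilon$. Next, Theorem~\ref{main}(b) with $c=n/2$ gives
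\[
\tfrac\mu2\|X_t\|^2+\tfrac n2\|V_t\|^2\le3e^{-nt}\varepsilon(0).
\]
This proves stability and convergence, since $\varepsilon(0)\to0$ as $(X_0,V_0)\to(0,0)$.
\end{proof}

\subsubsection{New Results for the TM Method}

For $\mu<L$, \citet[equations (35) and (36)]{maskan} associate TM with the parameters
\begin{align}\label{tmpar}
m=\frac1{\sqrt L},\qquad n=\frac{2\sqrt\mu}{1-\sqrt{\mu/L}},\qquad p=\frac1{\sqrt\mu},\qquad q=\sqrt\mu .
\end{align}
These violate the condition $n\le2q$. They therefore analyze the approximation $n=2\sqrt\mu$, and ask whether the exact equation has a similar rate. Theorem~\ref{main}(b) places no upper bound on $n$, so it answers this question.

\begin{corollary}\label{tmcor}
Let $f\in\mathcal F_\mu$, $m\ge0$, $p=1/\sqrt\mu$, $q=\sqrt\mu$ and $n\ge2\sqrt\mu$; this includes \eqref{tmpar}. Then every solution of \eqref{ode} satisfies
\[
f(X_t)-f(x^*)\le3e^{-2\sqrt\mu\,t}\,\varepsilon(0),
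\]
and the exponent cannot be improved.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{tmcor}]
Apply Theorem~\ref{main}(b) with $c=\sqrt\mu$. For $f(x)=\mu x^2/2$, the solution $X_t=e^{-qt}$, $V_t=\frac{n+m\mu-q}{n}e^{-qt}$ attains the exponent.
\end{proof}

\subsection{Discrete-Time Analysis}

The semi-implicit Euler scheme for \eqref{ode} is
\begin{align}\label{gm2}
\left\{
\begin{aligned}
x_{k+1}-x_k&=-m\sqrt s\,\nabla f(x_k)-n\sqrt s\,(x_{k+1}-v_k),\\
v_{k+1}-v_k&=-p\sqrt s\,\nabla f(x_{k+1})-q\sqrt s\,(v_k-x_{k+1}),
\end{aligned}
\right.\tag{GM2}
\end{align}
where $m$ and $s$ are now independent nonnegative parameters. The following is Theorem~5 of \citet{maskan}, with an arbitrary $v_0$ and an explicit constant.

\begin{theorem}\label{disc}
Let $f\in\mathcal F_{\mu,L}$ and $p>0$. Suppose that $0\le n=q\le p\mu$, $q\sqrt s<1$ and $nps\le m\sqrt s\le1/L$. Along \eqref{gm2}, the sequence
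\[
\varepsilon_k=f(x_k)-f(x^*)+\frac n{2p}\|v_k-x^*\|^2-\frac{nps}2\|\nabla f(x_k)\|^2
\]
satisfies, for every $k\ge0$,
\[
0\le\varepsilon_{k+1}\le(1-q\sqrt s)\,\varepsilon_k
\qquad\text{and}\qquad
f(x_{k+1})-f(x^*)\le5(1-q\sqrt s)^k\,\varepsilon_0 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{disc}]
Assume that $x^*=0$ and $f(x^*)=0$. Put $a=q\sqrt s$, $\nu=q/p\le\mu$ and $g=\nabla f(x_{k+1})$, and let
\[
y=x_k-m\sqrt s\,\nabla f(x_k),\qquad w=(1-a)v_k+ax_{k+1}.
\]
The scheme reads $(1+a)x_{k+1}=y+av_k$ and $v_{k+1}=w-p\sqrt s\,g$. The first equation gives $x_{k+1}-aw=(1-a)y$. Since $m\sqrt s\le1/L$, smoothness gives $f(y)\le f(x_k)-\frac{m\sqrt s}2\|\nabla f(x_k)\|^2$, and hence
\begin{align}\label{desc}
\tfrac\nu2\|y\|^2+\tfrac\nu2\|v_k\|^2\le f(y)+\tfrac\nu2\|v_k\|^2\le\varepsilon_k .
\end{align}

Consider the convex function
\[
\Phi(z,u)=f(x_{k+1})+\langle g,z-x_{k+1}\rangle+\tfrac\nu2\|u\|^2 .
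\]
Convexity of $f$ and \eqref{desc} give $\Phi(y,v_k)\le\varepsilon_k$. Strong convexity gives $\Phi(0,x_{k+1})\le0$. When $\|v_{k+1}\|^2$ is expanded in $\varepsilon_{k+1}$, the terms in $\|g\|^2$ cancel, and Jensen's inequality yields
\begin{align*}
\varepsilon_{k+1}&=f(x_{k+1})-a\langle g,w\rangle+\tfrac\nu2\|w\|^2\\
&=\Phi\big((1-a)(y,v_k)+a(0,x_{k+1})\big)\le(1-a)\varepsilon_k .
\end{align*}

It remains to bound the function value. Since $w=(v_k+ay)/(1+a)$, inequality \eqref{desc} gives $\frac\nu2\|w\|^2\le\varepsilon_k$. At index $k+1$ it gives $0\le\frac\nu2\|v_{k+1}\|^2\le\varepsilon_{k+1}\le\varepsilon_k$. Thus
\[
f(x_{k+1})\le\varepsilon_{k+1}+\tfrac{nps}2\|g\|^2=\varepsilon_{k+1}+\tfrac\nu2\|w-v_{k+1}\|^2\le5\varepsilon_k\le5(1-a)^k\varepsilon_0 .\qedhere
\]
\end{proof}

\begin{remark}
The inequalities on $f$ used here are those of Nesterov's estimate-sequence proof \citep[Section~2.2]{nesterov} and its potential-function versions \citep{bg,wilson}. The simplification lies in collecting them into the single convex function $\Phi$. The last step also covers $nps=1/L$, which is the case for NAG with step-size $1/L$. There, the limit argument of \citet{maskan} shows that $x_k\to x^*$ but does not provide the rate.
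\end{remark}

\section{Conclusion and Future Directions}

Both convergence rates of the unified HR-ODE for strongly convex functions follow from the classical dissipation inequality \eqref{diss}. At the faster rate the weighted energy need not decrease, but it never exceeds three times its initial value, and this can be checked at a single instant. The same bound gives the optimal exponent for the exact TM equation.

We have not revisited the separate results of \citet{maskan} for merely convex functions. Theorem~\ref{disc} also keeps their restriction $n=q$, which excludes the TM algorithm. The rate of that algorithm is known by other arguments \citep{tm,zhou}. It would be interesting to recover it from a discrete version of the proof of Theorem~\ref{main}(b).

\begin{thebibliography}{99}

\bibitem[Alvarez et~al.(2002)]{alvarez}
F.~Alvarez, H.~Attouch, J.~Bolte and P.~Redont.
A second-order gradient-like dissipative dynamical system with Hessian-driven damping.
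\emph{J. Math. Pures Appl.}, 81(8):747--779, 2002.

\bibitem[Aujol et~al.(2022)]{adr}
J.-F. Aujol, Ch.~Dossal and A.~Rondepierre.
Convergence rates of the heavy ball method for quasi-strongly convex optimization.
\emph{SIAM J. Optim.}, 32(3):1817--1842, 2022.

\bibitem[Bansal and Gupta(2017)]{bg}
N.~Bansal and A.~Gupta.
Potential-function proofs for first-order methods.
arXiv:1712.04581, 2017.

\bibitem[Chen and Luo(2019)]{chenluo}
L.~Chen and H.~Luo.
First order optimization methods based on Hessian-driven Nesterov accelerated gradient flow.
arXiv:1912.09276, 2019.

\bibitem[Chen and Xu(2025)]{chenxu}
L.~Chen and Z.~Xu.
HNAG$^{++}$: An accelerated gradient method with a refined asymptotic rate for strongly convex optimization.
arXiv:2510.16680, 2025.

\bibitem[Maskan et~al.(2025)]{maskan}
H.~Maskan, K.~C. Zygalakis, A.~Eftekhari and A.~Yurtsever.
A unified model for high-resolution ODEs: New insights on accelerated methods.
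arXiv:2503.15136, 2025.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov.
\emph{Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem[Pasechnyuk-Vilensky and Tak\'a\v{c}(2026)]{pt}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}.
Exact (non-)accelerations of heavy-ball discretizations.
arXiv:2611.13584, 2026.

\bibitem[Polyak(1964)]{polyak}
B.~T. Polyak.
Some methods of speeding up the convergence of iteration methods.
\emph{USSR Comput. Math. Math. Phys.}, 4(5):1--17, 1964.

\bibitem[Shi et~al.(2022)]{shi}
B.~Shi, S.~S. Du, M.~I. Jordan and W.~J. Su.
Understanding the acceleration phenomenon via high-resolution differential equations.
\emph{Math. Program.}, 195:79--148, 2022.

\bibitem[Siegel(2019)]{siegel}
J.~W. Siegel.
Accelerated first-order methods: Differential equations and Lyapunov functions.
arXiv:1903.05671, 2019.

\bibitem[Su et~al.(2016)]{su}
W.~Su, S.~Boyd and E.~J. Cand\`es.
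A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights.
\emph{J. Mach. Learn. Res.}, 17(153):1--43, 2016.

\bibitem[Van~Scoy et~al.(2018)]{tm}
B.~Van~Scoy, R.~A. Freeman and K.~M. Lynch.
The fastest known globally convergent first-order method for minimizing strongly convex functions.
\emph{IEEE Control Syst. Lett.}, 2(1):49--54, 2018.

\bibitem[Wang and Peypouquet(2025)]{wp}
Z.~Wang and J.~Peypouquet.
A unified analysis on the speedup of accelerated gradient methods: An inertial dynamics approach.
arXiv:2502.16953, 2025.

\bibitem[Wilson et~al.(2021)]{wilson}
A.~C. Wilson, B.~Recht and M.~I. Jordan.
A Lyapunov analysis of accelerated methods in optimization.
\emph{J. Mach. Learn. Res.}, 22(113):1--34, 2021.

\bibitem[Zhou et~al.(2020)]{zhou}
K.~Zhou, A.~M.-C. So and J.~Cheng.
Boosting first-order methods by shifting objective: New schemes with faster worst-case rates.
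arXiv:2005.12061, 2020.

\end{thebibliography}

\end{document}
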